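# Acceleration from Spectral Gaps Beyond Quadratics, and Strongly Convex Min-Min Optimization with Hidden Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a strongly convex function on $\mathbb R^n$ whose Hessian has, at every point, all its eigenvalues in $m$ disjoint intervals $[\mu_1,L_1],\dots,[\mu_m,L_m]$, listed from left to right. The eigenvectors are unknown and may change from point to point. Given the intervals, our deterministic method reaches relative accuracy $\epsilon$ with at most $C^m\,\Gamma\log(2/\epsilon)$ gradient evaluations, where $C$ is an absolute constant and

$$\Gamma=\prod_{i=1}^m\sqrt{\frac{L_i}{\mu_i}}\;\prod_{i=1}^{m-1}\Big(1+\log\frac{\mu_{i+1}}{L_i}\Big).$$

Thus a gap in the spectrum costs a logarithm, where Nesterov's method pays a square root. Bounds of this type were known for quadratics and, up to logarithmic factors, for sums of non-interacting functions. If $L_i\ge2\mu_i$ for all $i$, the dimension is large and $\epsilon$ is small, the bound is optimal among randomized methods up to a factor depending only on $m$. If the method knows only one interval $[\mu,L]$ containing all the others, an extra $\log^2(2L/\mu)$ is added to $\log(2/\epsilon)$. As an application, we determine up to absolute constants the high-dimensional complexity of min-min optimization when the splitting into two blocks is hidden and both block condition numbers are at least 2.

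## 1 INTRODUCTION

Minimizing an $L$-smooth, $\mu$-strongly convex function in high dimension takes $\Theta(\sqrt{L/\mu}\log\frac1\epsilon)$ gradient evaluations [Nemirovski and Yudin, 1983, Nesterov, 2018]. Often $L/\mu$ is large only because the problem mixes a few very different scales. Kovalev, Gasnikov and Malinovsky [2025] model this by the *min-min* problem $\min_{x,y}f(x,y)$. Writing $z=(x,y)$, they assume

$$\tfrac{\mu_x}2\|x'-x\|^2+\tfrac{\mu_y}2\|y'-y\|^2\le f(z')-f(z)-\langle\nabla f(z),z'-z\rangle\le\tfrac{L_x}2\|x'-x\|^2+\tfrac{L_y}2\|y'-y\|^2.\tag{1}$$

The complexity of their Block Accelerated Method (BAM) depends only on $\kappa_x=L_x/\mu_x$ and $\kappa_y=L_y/\mu_y$, however far apart the two scales are.

BAM must be told which directions belong to which block, and a black box does not provide this. Consider a penalized objective $\varphi(z)+\frac\rho2\|Mz-c\|^2$ for which only the total gradient is available. Its stiff block is the row space of $M$, an unknown subspace that may be too large to learn, and $\varphi$ couples that block to the other one. How much of the speedup comes from *knowing* the blocks, and how much from their *existence*?

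For quadratics the answer is classical: conjugate gradients exploit clustered eigenvalues without knowing any eigenvector. The analysis, however, applies a polynomial to one fixed matrix, and a general convex function has no such matrix. We show that the speedup survives, globally, and that it does not even need fixed blocks.

### 1.1 PROBLEM SETUP AND OVERVIEW OF MAIN RESULT

We consider

$$\min_{z\in\mathbb R^n}f(z),\tag{2}$$

and count evaluations of $\nabla f$ in exact arithmetic. Given a starting point $z^0$ and $\epsilon\in(0,1)$, a point $z$ is an *$\epsilon$-solution* if $f(z)-f^*\le\epsilon(f(z^0)-f^*)$. Fix numbers

$$0<\mu_1\le L_1<\mu_2\le L_2<\dots<\mu_m\le L_m,$$

and put $\kappa_i=L_i/\mu_i$ and $S=\bigcup_i[\mu_i,L_i]$. Logarithms are natural unless a base is shown. The letter $C$ denotes absolute constants.

**Assumption 1.1.** The function $f$ is $\mu_1$-strongly convex and $L_m$-smooth.

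We say that a differentiable function $F$ *has the gap* $(a,b)$, where $a<b$, if

$$\big\langle\nabla F(z')-\nabla F(z)-a(z'-z),\ \nabla F(z')-\nabla F(z)-b(z'-z)\big\rangle\ge0\quad\text{for all }z,z'.\tag{3}$$

**Assumption 1.2.** The function $f$ has the gap $(L_i,\mu_{i+1})$ for $i=1,\dots,m-1$.

Condition (3) concerns arbitrarily distant points, but it follows from a pointwise one.

**Lemma 1.3.** *Assumptions 1.1 and 1.2 hold in each of the following cases.*

*(a) $f\in C^2(\mathbb R^n)$, and the eigenvalues of $\nabla^2f(z)$ lie in $S$ for every $z$.*

*(b) $f$ is differentiable, and there are orthogonal projectors $P_1,\dots,P_m$ with sum $I$ such that, for all $z,d$,*

$$\sum_i\tfrac{\mu_i}2\|P_id\|^2\le f(z+d)-f(z)-\langle\nabla f(z),d\rangle\le\sum_i\tfrac{L_i}2\|P_id\|^2.$$

Case (b) is condition (1) with $m$ blocks. Case (a) also contains functions with no fixed blocks. For example, let $D$ be a $2\times2$ matrix that is diagonal, with one entry in the interior of each of two intervals. Let $Q(z)$ be the rotation by the angle $\delta\log(1+\|z\|^2)$. The Hessian of $\frac12\langle Q(z)z,DQ(z)z\rangle$ is $Q(z)^\top DQ(z)+\mathcal O(\delta\|D\|)$. For small $\delta>0$ this function satisfies (a), while its stiff direction makes full turns.

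Our main result, Theorem 4.1, finds an $\epsilon$-solution under Assumptions 1.1 and 1.2 with

$$\boxed{\;C^m\,\Gamma\log\frac2\epsilon\ \text{ evaluations of }\nabla f,\qquad\Gamma=\prod_{i=1}^m\sqrt{\kappa_i}\;\prod_{i=1}^{m-1}\Big(1+\log\frac{\mu_{i+1}}{L_i}\Big).\;}\tag{4}$$

The bound holds from any starting point. It involves neither the dimension nor any Lipschitz constant of the Hessian. Theorem 4.2 removes the need to know the intervals, at the price of an additive term. Theorem 4.3 shows that, if all $\kappa_i\ge2$, every factor of $\Gamma$ is necessary in high dimension.

For two blocks with $L_y<\mu_x$, the numbers of full gradients compare as follows. We omit absolute constants and the factor $\log\frac1\epsilon$.

| Method | Needs the splitting | Gradient evaluations |
|---|---|---|
| Nesterov's method | no | $\sqrt{\kappa_x\kappa_y}\,\sqrt{\mu_x/L_y}$ |
| This paper | no | $\sqrt{\kappa_x\kappa_y}\,(1+\log(\mu_x/L_y))$ |
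| BAM | yes | $\max\{\sqrt{\kappa_x},\sqrt{\kappa_y}\}$ |

### 1.2 RELATED WORKS

The closest work is the Big-Step-Little-Step method of Kelner et al. [2022]. They consider sums $\sum_if_i(P_iz)$ of non-interacting functions on unknown orthogonal subspaces. They obtain the complexity $\prod_i\sqrt{\kappa_i}$ up to logarithmic factors, and a lower bound that matches up to logarithmic factors. Unknown intervals are handled by a search that multiplies the cost by $\mathcal O(\log^m(L_m/\mu_1))$.

The recursion over scales, and the use of Green's functions for the multiscale lower bound, come from their work. Their functions are the uncoupled special case of Lemma 1.3(b). We allow coupling, dispense with fixed subspaces, and identify the logarithmic factors for fixed $m$.

For quadratics, the link between spectral sets and convergence rates is surveyed by Driscoll et al. [1998]. Goujaud et al. [2022] exploit a gap with cyclical stepsizes, globally for quadratics and locally for other functions. Oymak [2021] treats bimodal spectra, including non-quadratic functions with fixed, weakly interacting subspaces. Liu et al. [2023] and Doikov et al. [2024] exploit a small number of large eigenvalues, whereas our clusters may have any multiplicity. Complexity separation for a *known* partition has recently been extended to multiblock saddle-point problems [Nguyen et al., 2026].

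We use several existing ideas.

- Relaxing stiff directions and then extrapolating goes back to the ravine method [Gelfand and Tsetlin, 1961]. It also underlies projective integration [Gear and Kevrekidis, 2003].
- Inequality (3) is akin to the cone conditions for inertial manifolds [Mallet-Paret and Sell, 1988]. Lemma 2.2 is in the spirit of the rigidity of near-isometries [John, 1961].
- We nest loops without losing logarithms as BAM does, by combining a relative error criterion [Monteiro and Svaiter, 2013] with optimal gradient norm reduction. For the latter we use the accumulative regularization of Lan et al. [2023].
- The reduction of randomized methods to block Krylov spaces follows an idea of Chewi et al. [2023].

The main new ingredient is Algorithm 1, together with its analysis from (3) alone.

## 2 MAIN ALGORITHM

The method is built from approximate proximal steps at different scales. Throughout, $\sigma=10^{-3}$.

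**Definition 2.1.** A point $v$ is a *$\lambda$-step for $F$ from $z$* if

$$\|\nabla F(v)+\lambda(v-z)\|\le\sigma\lambda\|v-z\|.\tag{5}$$

Let $\mathcal F_\lambda$ consist of the functions $f+\frac\tau2\|\cdot\|^2+\text{affine}$ with $0\le\tau\le\lambda$, where the added terms are known. A *$\lambda$-solver* $\mathrm{Step}_\lambda(F,z)$ returns, for any $F\in\mathcal F_\lambda$ and any $z$, a $\lambda$-step $v$ together with $\nabla f(v)$.

Steps are cheap when $\lambda\ge L_m$, and they make fast progress when $\lambda\ll\mu_1$. We therefore want to turn a $\Lambda$-solver into a $\lambda$-solver for $\lambda\ll\Lambda$. This means approximately minimizing

$$A(v)=F(v)+\frac\lambda2\|v-z\|^2,\tag{6}$$

which belongs to $\mathcal F_\Lambda$ when $\Lambda\ge2\lambda$. Acceleration does this in $\mathcal O(\sqrt{\Lambda/\lambda})$ calls. Across a gap, Algorithm 1 needs only $\mathcal O(\log(\Lambda/\lambda))$.

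---

**Algorithm 1** Gap Crossing Method

**Parameters:** $\Lambda\ge2^{24}\lambda$, $\ \alpha=3\lambda/\Lambda$, $\ K=\lfloor\log_2\frac1{200\alpha}\rfloor$

**Input:** $F\in\mathcal F_\lambda$ and $z$. Define $A$ by (6) and set $w=z$.

**Stopping rule:** as soon as a call to $\mathrm{Step}_\Lambda$ produces a point $v$ with $\|\nabla A(v)\|\le\sigma\lambda\|v-z\|$, return $v$.

**Repeat** the following round:

1. Set $\hat g=w-\mathrm{Step}_\Lambda(A,w)$, $\ w'=w-\hat g$, $\ \hat g'=w'-\mathrm{Step}_\Lambda(A,w')$.
2. *Short round.* If $\|\hat g'-\hat g\|>\|\hat g\|/20$, set $w\leftarrow w'$.
3. *Long round.* Otherwise set $d_0=-\hat g$, compute
$$d_{k+1}=\mathrm{Step}_\Lambda(A,\,w+2d_k)+\hat g-w,\qquad k=0,\dots,K-1,$$
and set $w\leftarrow w+d_K$.

---

If two consecutive steps differ noticeably, the gradient has a stiff component, and a short round reduces it. If they nearly agree, the method has found a soft direction and should travel about $1/\alpha$ steps along it. One jump of that length would amplify the stiff error. A long round instead doubles the displacement $K$ times and corrects the error after each doubling.

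The analysis uses the scaled Moreau envelope, its gradient and its Bregman divergence:

$$h(w)=\min_v\Big\{\frac{A(v)}\Lambda+\frac12\|v-w\|^2\Big\},\qquad G=\nabla h,\qquad B(w',w)=h(w')-h(w)-\langle G(w),w'-w\rangle.$$

In the next three statements, $f$ is convex and has the gap $(\lambda,128\Lambda)$, and $\Lambda\ge2^{24}\lambda$. The key lemma says that a gap forces $G$ to be nearly affine along lines.

**Lemma 2.2.** *Let $\eta=1/128$. For all $w,d$,*

$$\tfrac12\|G(w+d)-G(w)\|^2\le B(w+d,w)\le(\tfrac12+\eta)\|G(w+d)-G(w)\|^2+\alpha\|d\|^2,\tag{7}$$

$$\|G(w+2d)-2G(w+d)+G(w)\|^2\le\eta\|G(w+2d)-G(w)\|^2+4\alpha\|d\|^2.\tag{8}$$

**Lemma 2.3.** *Suppose a completed round moves $w$ to $w^+$. If the round is short, then $h(w^+)\le h(w)$ and $\|G(w^+)\|\le(1-\frac1{2000})\|G(w)\|$. If it is long, then*

$$h(w^+)\le h(w)-\frac{\|G(w)\|^2}{1600\,\alpha}.\tag{9}$$

**Theorem 2.4.** *Algorithm 1 is a $\lambda$-solver that makes at most $C_1\log(\Lambda/\lambda)$ calls to $\mathrm{Step}_\Lambda$, where $C_1$ is an absolute constant.*

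## 3 INNER ALGORITHM

Inside a cluster we use the accelerated proximal method of Monteiro and Svaiter [2013]. Let $\mathrm{Acc}(A,w,N)$ be the point $v_N$ obtained from $v_0=q_0=w$ by

$$u_k=\frac{(k-1)v_{k-1}+2q_{k-1}}{k+1},\qquad v_k=\mathrm{Step}_\Lambda(A,u_k),\qquad q_k=q_{k-1}-\frac k{2\Lambda}\nabla A(v_k).$$

Its guarantee is known. We include the short proof in the appendix.

**Lemma 3.1.** *Let $A$ be convex and differentiable, with a minimizer $w^*$. Then $A(v_N)-A(w^*)\le2\Lambda\|w-w^*\|^2/N^2$. This remains true if the steps satisfy (5) only with $\sigma$ replaced by 1.*

Criterion (5) asks for a small gradient. Algorithm 2 obtains one without a logarithmic loss.

---

**Algorithm 2** Cluster Crossing Method

**Parameters:** $\Lambda=4^J\lambda$ with an integer $J\ge1$, $\ \theta=\sigma/64$

**Input:** $F\in\mathcal F_\lambda$ and $z$. Let $A_0$ be the function (6) and $z_0=z$.

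**For** $s=0,\dots,J-1$, set

$$z_{s+1}=\mathrm{Acc}\big(A_s,\,z_s,\,2^{J-s+1}/\theta\big),\qquad A_{s+1}=A_s+\tfrac32\,4^s\lambda\,\|\cdot-z_{s+1}\|^2.$$

**Return** $\mathrm{Step}_\Lambda(A_{J-1},z_J)$.

---

**Theorem 3.2.** *For every differentiable convex $f$, Algorithm 2 is a $\lambda$-solver that makes at most $C_2\sqrt{\Lambda/\lambda}$ calls to $\mathrm{Step}_\Lambda$, where $C_2$ is an absolute constant.*

The recursion ends with gradient descent.

**Lemma 3.3.** *If $f$ is convex and $\lambda$-smooth, then 22 gradient steps on (6), started at $z$ with stepsize $1/(3\lambda)$, form a $\lambda$-solver. It uses 23 evaluations of $\nabla f$.*

## 4 TOTAL COMPLEXITY

A *ladder* is a sequence $\lambda_1<\dots<\lambda_k$ of integer powers of 4 in which each consecutive pair is labelled *cluster* or *gap*. The label *gap* is allowed only if $\lambda_{j+1}\ge2^{24}\lambda_j$.

A ladder defines a procedure $\mathrm{Step}_{\lambda_1}$. It uses Lemma 3.3 at scale $\lambda_k$, Algorithm 2 for each cluster pair, and Algorithm 1 for each gap pair. The *cost* of the ladder is

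$$23\prod_{\text{cluster pairs}}C_2\sqrt{\lambda_{j+1}/\lambda_j}\ \prod_{\text{gap pairs}}C_1\log(\lambda_{j+1}/\lambda_j).$$

Its *claims* are the following:

- $f$ is $128\lambda_1$-strongly convex;
- $f$ has the gap $(\lambda_j,128\lambda_{j+1})$, for each gap pair;
- $f$ is $\lambda_k$-smooth.

A ladder is *valid* if all its claims are true.

**Theorem 4.1.** *Under Assumptions 1.1 and 1.2, one can construct from the numbers $\mu_i,L_i$ a valid ladder with at most $2m$ scales and cost at most $C^m\Gamma$. The iteration $z^{t+1}=\mathrm{Step}_{\lambda_1}(f,z^t)$ then finds an $\epsilon$-solution with at most $C^m\Gamma\log(2/\epsilon)$ evaluations of $\nabla f$. It stores $\mathcal O(m)$ vectors.*

Conjugate gradients need not be told where the clusters are. Because (5) can be checked, our method can also do without this information.

---

**Algorithm 3** Adaptive Ladder Method

**Input:** $z=z^0$, $\epsilon$, and bounds $0<\mu\le L$.

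**Repeat** until $\lceil\log_4\frac L{\mu\epsilon}\rceil$ attempts have succeeded, then return $z$:

1. Among ladders with scales in $[\mu/512,4L]$ and no discarded claim, take a cheapest one. Start computing $v=\mathrm{Step}_{\lambda_1}(f,z)$.
2. If a run of Algorithm 1 uses up the budget of Theorem 2.4 without stopping, discard its gap claim and abort the attempt.
3. If a run of gradient descent outputs a point violating (5), discard the smoothness claim and abort the attempt.
4. If $\|\nabla f(v)\|\le\frac12\|\nabla f(z)\|$, the attempt succeeds and $z\leftarrow v$. Otherwise discard the strong convexity claim.

---

Step 1 is a shortest path problem on $\mathcal O(\log(2L/\mu))$ vertices.

**Theorem 4.2.** *Suppose Assumptions 1.1 and 1.2 hold for some $m$ and some intervals contained in $[\mu,L]$. Without knowing $m$ or the intervals, Algorithm 3 finds an $\epsilon$-solution with at most*

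$$C^m\,\Gamma\Big(\log\frac2\epsilon+\log^2\frac{2L}\mu\Big)$$

*evaluations of $\nabla f$.*

In the lower bound, a method may query $(f,\nabla f)$ at arbitrary points and may output any point.

**Theorem 4.3.** *Let $\kappa_i\ge2$ for all $i$, let $T\ge0$ be an integer, and let $n$ be sufficiently large in terms of $S$ and $T$. For every randomized method that starts at $z^0=0$ and makes at most $T$ queries, there is a quadratic $f$ on $\mathbb R^n$ with Hessian spectrum in $S$ such that the output $\hat z$ satisfies*

$$f(\hat z)-f^*\ge\frac14\exp\Big(-\frac{C^m(T+1)}\Gamma\Big)\big(f(z^0)-f^*\big)$$

*with probability at least $0.9$.*

Hence finding an $\epsilon$-solution with probability $1/2$ in every dimension requires $T\ge C^{-m}\Gamma\log\frac1{4\epsilon}-1$. For fixed $m$ and $\kappa_i\ge2$, quadratics are therefore the hardest functions with spectrum in $S$, up to a constant factor.

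## 5 APPLICATIONS

### 5.1 MIN-MIN OPTIMIZATION WITH HIDDEN BLOCKS

**Corollary 5.1.** *Consider the functions satisfying (1) for some unknown orthogonal splitting of $\mathbb R^n$, with known constants and $\kappa_x,\kappa_y\ge2$. Name the blocks so that $\mu_y\le\mu_x$, and let $\epsilon$ be below a suitable absolute constant. In the worst case over $n$, the deterministic complexity of finding an $\epsilon$-solution, and the randomized complexity with success probability $1/2$, are both*

$$\Theta\Big(\sqrt{\kappa_x\kappa_y}\,\Big(1+\log\frac{\mu_x}{L_y}\Big)\log\frac1\epsilon\Big)\ \text{ if }L_y<\mu_x,\qquad\Theta\bigg(\sqrt{\frac{\max\{L_x,L_y\}}{\mu_y}}\,\log\frac1\epsilon\bigg)\ \text{ otherwise.}$$

This answers the question of the introduction. If the two intervals meet, no method that lacks the splitting improves on Nesterov's. If they are disjoint, hiding the splitting costs a factor $\min\{\sqrt{\kappa_x},\sqrt{\kappa_y}\}(1+\log(\mu_x/L_y))$ relative to BAM.

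### 5.2 CONVEX AND NONCONVEX PROBLEMS

The lowest cluster may contain zero or negative eigenvalues. We then obtain the usual rates for an $L_1$-smooth function, multiplied by the cost of the higher clusters. Here $\epsilon$ denotes absolute accuracy.

**Corollary 5.2.** *Let $f\in C^2(\mathbb R^n)$. Suppose the Hessian spectrum lies everywhere in the known set $[-L_1,L_1]\cup\bigcup_{i=2}^m[\mu_i,L_i]$, and put*

$$\Gamma'=\prod_{i=2}^m\sqrt{\kappa_i}\,\Big(1+\log\frac{\mu_i}{L_{i-1}}\Big).$$

*(a) If $f$ is convex and has a minimizer within distance $R$ of $z^0$, then $C^m\Gamma'(1+\sqrt{L_1R^2/\epsilon})$ gradients suffice to reach $f(z)-f^*\le\epsilon$.*

*(b) If $f(z^0)-\inf f\le\Delta$, then $C^m\Gamma'(1+L_1\Delta/\epsilon^2)$ gradients suffice to reach $\|\nabla f(z)\|\le\epsilon$.*

## 6 DISCUSSION

The benefit of a clustered spectrum does not depend on linearity. A pointwise gap gives the global inequality (3). That inequality makes the proximal map nearly affine along lines, which is enough to extrapolate at an exponential rate.

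The results have three limitations. First, the constants are very large and have not been optimized, so we make no claim about practical performance. Second, the upper and lower bounds differ by a factor exponential in $m$, and the lower bound does not cover very narrow clusters. We do not know whether quadratics are hardest up to an absolute constant for every spectral set. Third, the problem is unconstrained and the spectral assumption is imposed on all of $\mathbb R^n$.

## A PROOFS

We begin with three elementary facts.

**(F1)** With $c=(a+b)/2$, condition (3) is equivalent to

$$\|\nabla F(z')-\nabla F(z)-c(z'-z)\|\ge\tfrac{b-a}2\|z'-z\|.$$

By the triangle inequality, every subinterval of a gap is a gap. Adding $\frac\tau2\|\cdot\|^2$ and an affine function to $F$ shifts its gaps by $\tau$.

**(F2)** Let $A$ be convex with a minimizer $w^*$, and let $p$ minimize $A+\frac\Lambda2\|\cdot-w\|^2$. Comparing the values at $p$ and $w^*$ gives $\|w-p\|\le\|w-w^*\|$. If $v$ is a $\Lambda$-step for $A$ from $w$, then $\Lambda$-strong convexity gives $\|v-p\|\le\sigma\|v-w\|$. Consequently,

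$$\|v-p\|\le2\sigma\|w-p\|,\qquad\|\nabla A(v)\|\le(1+\sigma)\Lambda\|v-w\|\le2\Lambda\|w-p\|.$$

**(F3)** Let $A$ be the function (6), with minimizer $w^*$, and let $r=\|z-w^*\|$. If $\|\nabla A(v)\|\le\sigma\lambda r/2$, then $v$ satisfies (5). Indeed, strong convexity gives $\|v-w^*\|\le r/2$, so $\|v-z\|\ge r/2$. This observation is also used in the analysis of BAM.

*Proof of Lemma 1.3.* Assumption 1.1 is immediate in both cases.

(a) Let $(a,b)=(L_i,\mu_{i+1})$ and $\Phi(z)=\nabla f(z)-\frac{a+b}2z$. The Jacobian $\Phi'(z)$ is symmetric and has no eigenvalue of modulus below $\frac{b-a}2$. Hence $\|\Phi'(z)^{-1}\|\le\frac2{b-a}$ everywhere.

Hadamard's theorem states that a $C^1$ map $\mathbb R^n\to\mathbb R^n$ with uniformly bounded inverse Jacobian is a homeomorphism onto $\mathbb R^n$ [Ortega and Rheinboldt, 1970, Section 5.3]. So $\Phi^{-1}$ is defined on all of $\mathbb R^n$, and its derivative has norm at most $\frac2{b-a}$. It is therefore $\frac2{b-a}$-Lipschitz, which is the inequality in (F1).

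(b) Convolving $f$ with a smooth, compactly supported probability density preserves both inequalities. The smoothed function has Hessian between $\sum_i\mu_iP_i$ and $\sum_iL_iP_i$. For each $k$, the $k$-th smallest eigenvalues of these two matrices are $\mu_i$ and $L_i$ with the same index $i$. By the Courant–Fischer theorem, the smoothed function satisfies (a), and hence (3). As the support shrinks to zero, its gradient converges pointwise to $\nabla f$, and (3) passes to the limit. □

*Proof of Lemma 2.2.* Let $p(w)$ be the minimizer in the definition of $h$. We use the standard properties of the Moreau envelope: $h$ is convex and 1-smooth, $p$ is nonexpansive, and

$$G(w)=w-p(w)=\nabla A(p(w))/\Lambda.$$

The function $A$ is $f$ plus a quadratic with curvature in $[\lambda,2\lambda]$. By (F1), it has the gap $(a,b)=(3\lambda,128\Lambda)$. Put $u=G(w+d)-G(w)$, so that $p(w+d)-p(w)=d-u$. Inequality (3) for $A$ at these two proximal points reads

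$$(a+b)\Lambda\langle u,d-u\rangle\le\Lambda^2\|u\|^2+ab\|d-u\|^2.$$

Divide by $(a+b)\Lambda$ and use $a+b\ge b$ and $\|d-u\|\le\|d\|$. This gives

$$\langle u,d\rangle\le(1+\eta)\|u\|^2+\alpha\|d\|^2.\tag{10}$$

Since $h$ is convex and 1-smooth, both $B(w+d,w)$ and $B(w,w+d)$ are at least $\frac12\|u\|^2$. Their sum is $\langle u,d\rangle$. Together with (10), this proves (7). It also shows that $\|u\|^2\le\langle u,d\rangle$.

Now let $u'=G(w+2d)-G(w+d)$. By the parallelogram law,

$$\|u'-u\|^2=2\|u\|^2+2\|u'\|^2-\|u+u'\|^2\le\langle u+u',2d\rangle-\|u+u'\|^2.$$

Applying (10) to the pair $w,\,w+2d$ proves (8). □

*Proof of Lemma 2.3.* Let $g=G(w)$. If $g=0$, the first call triggers the stopping rule, so $g\ne0$ in a completed round. All estimates below are homogeneous, and we write them with $\|g\|=1$. By (F2), for every point $q$,

$$\|\mathrm{Step}_\Lambda(A,q)-(q-G(q))\|\le2\sigma\|G(q)\|.\tag{11}$$

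Put $u_0=G(w')-g$. Then (11) gives

$$\|\hat g-g\|\le2\sigma,\qquad\|(\hat g'-\hat g)-u_0\|\le2\sigma\|u_0\|+4\sigma.$$

It follows that $\|u_0\|\ge0.04$ in a short round and $\|u_0\|\le0.1$ in a long round.

*Short round.* Smoothness gives $h(w')\le h(w)-\frac12+\frac12\|\hat g-g\|^2\le h(w)$. Moreover,

$$\|u_0\|^2\le\langle u_0,w'-w\rangle\le-\langle u_0,g\rangle+2\sigma\|u_0\|.$$

Therefore

$$\|G(w')\|^2=1+2\langle u_0,g\rangle+\|u_0\|^2\le1-\|u_0\|^2+4\sigma\|u_0\|\le1-10^{-3},$$

which proves the claim for short rounds.

*Long round.* Let $u_k=G(w+d_k)-g$. We prove by induction that, for $0\le k\le K$,

$$\|u_k\|\le0.1+4\sqrt\alpha\,2^k,\qquad\|2^{-k}d_k+g\|\le2\sigma+0.3(1-2^{-k})+7k\sqrt\alpha.\tag{12}$$

Since $\alpha\le2^{-22}$, we have $7K\sqrt\alpha\le7\sqrt\alpha\log_2(1/\alpha)\le0.1$. So (12) implies

$$\|2^{-k}d_k+g\|\le\tfrac12,\qquad\|d_k\|\le1.5\cdot2^k.\tag{13}$$

The case $k=0$ was shown above. Assume (12) for some $k<K$, and put $q=w+2d_k$ and $u=G(q)-g$. By (8),

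$$\|u-2u_k\|\le\sqrt\eta\,\|u\|+2\sqrt\alpha\,\|d_k\|.$$

Hence

$$\|u\|\le2.2\big(\|u_k\|+\sqrt\alpha\,\|d_k\|\big)\le0.22+12.1\sqrt\alpha\,2^k.\tag{14}$$

By (11) and the update rule,

$$w+d_{k+1}=q-u+e,\qquad\|e\|\le2\sigma\|u\|+4\sigma.\tag{15}$$

The function $B(\cdot,w)$ is 1-smooth and has gradient $u$ at $q$. Using both sides of (7), we get

$$\tfrac12\|G(q-u)-g\|^2\le B(q-u,w)\le B(q,w)-\tfrac12\|u\|^2\le\eta\|u\|^2+4\alpha\|d_k\|^2.$$

Since $G$ is 1-Lipschitz, (13)–(15) now give

$$\|u_{k+1}\|\le\tfrac18\|u\|+3\sqrt\alpha\,\|d_k\|+\|e\|\le0.04+6.1\sqrt\alpha\,2^k.$$

This implies the first bound in (12) for $k+1$. From (14) and (15) we also have

$$\|d_{k+1}-2d_k\|\le\|u\|+\|e\|\le0.3+14\sqrt\alpha\,2^k.$$

Dividing by $2^{k+1}$ and adding the induction hypothesis gives the second bound.

Finally, let $t=2^K$, so that $t\ge1$ and $\frac1{400}<\alpha t\le\frac1{200}$. By (13), $\langle g,d_K\rangle\le-t/2$. By (7), (12) and (13),

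$$B(w+d_K,w)\le\|u_K\|^2+\alpha\|d_K\|^2\le0.02+34.25\,\alpha t^2\le t/4.$$

Thus $h(w+d_K)-h(w)\le-t/4\le-1/(1600\alpha)$. □

*Proof of Theorem 2.4.* The stopping rule is exactly (5), so we only need to count calls. Let $w^*$ be the common minimizer of $A$ and $h$. Put $r=\|z-w^*\|$ and $E(w)=h(w)-h(w^*)$. The envelope $h$ is strongly convex with modulus $\lambda/(\lambda+\Lambda)\ge\alpha/4$, so

$$\tfrac\alpha2E(w)\le\|G(w)\|^2\le2E(w).\tag{16}$$

If a round starts with $\|G(w)\|\le\sigma\alpha r/12$, then by (F2) its first call gives $\|\nabla A(v)\|\le\sigma\lambda r/2$. By (F3), the algorithm stops. Also, $E$ never increases from round to round, and $E(z)\le r^2/2$. Hence every completed round starts with

$$\sigma\alpha r/12<\|G(w)\|\le r.\tag{17}$$

By Lemma 2.3, any run of consecutive short rounds therefore has length $\mathcal O(\log\frac1\alpha)$.

It remains to count completed long rounds. By (11) and nonexpansiveness of $p$, a short round increases $\|w-w^*\|$ by at most $2\sigma\|G(w)\|$. The first long round thus starts at a point with

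$$\|w-w^*\|\le r+2\sigma\cdot2000\,r=5r.$$

If this round is completed, (9) gives $\|G(w)\|^2\le1600\alpha E(w)\le E(w)/2$. Inequality (7) for the pair $w^*,w$ gives $E(w)\le\|G(w)\|^2+25\alpha r^2$. Hence $E(w)\le50\alpha r^2$.

By (9) and (16), each completed long round multiplies $E$ by at most $1-\frac1{3200}$. By (9) and (17), it starts with

$$E(w)\ge\frac{\|G(w)\|^2}{1600\alpha}>\frac{\sigma^2}{144\cdot1600}\,\alpha r^2.$$

So the number of completed long rounds is bounded by an absolute constant. A short round makes two calls, and any other round, including the final one, makes at most $K+2$. The total is $\mathcal O(\log\frac1\alpha)$. □

*Proof of Lemma 3.1.* Put $a_k=\frac k{2\Lambda}$, $b_k=\frac{k(k+1)}{4\Lambda}$ and $g_k=\nabla A(v_k)$. Then

$$b_k=b_{k-1}+a_k,\qquad\Lambda a_k^2\le b_k,\qquad b_ku_k=b_{k-1}v_{k-1}+a_kq_{k-1}.$$

Squaring $\|g_k+\Lambda(v_k-u_k)\|\le\Lambda\|v_k-u_k\|$ gives $\langle g_k,v_k-u_k\rangle\le-\|g_k\|^2/(2\Lambda)$. Let $\Psi_k=b_k(A(v_k)-A(w^*))+\frac12\|q_k-w^*\|^2$. By convexity,

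$$\begin{aligned}\Psi_k-\Psi_{k-1}&\le b_{k-1}\langle g_k,v_k-v_{k-1}\rangle+a_k\langle g_k,v_k-q_{k-1}\rangle+\tfrac{a_k^2}2\|g_k\|^2\\&=b_k\langle g_k,v_k-u_k\rangle+\tfrac{a_k^2}2\|g_k\|^2\le0.\end{aligned}$$

The claim follows from $\Psi_N\le\Psi_0$. □

*Proof of Theorem 3.2.* For $s<J$, the function $A_s$ is $4^s\lambda$-strongly convex. It lies in $\mathcal F_\Lambda$ because $\lambda+4^s\lambda\le\Lambda$. Let $z_s^*$ be its minimizer, and let $r=\|z-z_0^*\|$. The first assertion of (F2), Lemma 3.1 and strong convexity give

$$\|z_{s+1}-z_{s+1}^*\|\le\|z_{s+1}-z_s^*\|\le\theta\|z_s-z_s^*\|.$$

Hence $\|z_{s+1}-z_s^*\|\le\theta^{s+1}r$ and $\|z_{s+1}-z_s\|\le2\theta^sr$.

By (F2), the output $v$ satisfies $\|v-z_J\|\le2\theta^Jr$ and $\|\nabla A_{J-1}(v)\|\le2(4\theta)^J\lambda r$. Summing the distances gives $\|v-z_s\|\le4\theta^sr$. Therefore

$$\|\nabla A_0(v)\|\le\|\nabla A_{J-1}(v)\|+\sum_{s=1}^{J-1}3\cdot4^{s-1}\lambda\|v-z_s\|\le3\lambda r\sum_{s=1}^J(4\theta)^s\le24\theta\lambda r\le\frac{\sigma\lambda r}2.$$

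By (F3), $v$ is a $\lambda$-step. The number of calls is $1+\sum_{s<J}2^{J-s+1}/\theta=\mathcal O(2^J)$. □

*Proof of Lemma 3.3.* The function $A$ is $\lambda$-strongly convex and $3\lambda$-smooth. Each step multiplies the distance to its minimizer by at most $2/3$. The last point thus has $\|\nabla A(v)\|\le3\lambda(2/3)^{22}r\le\sigma\lambda r/2$, and (F3) applies. □

*Proof of Theorem 4.1.* First merge neighboring intervals whenever $\mu_{i+1}<2^{35}L_i$. This preserves the assumptions, and each merge multiplies $\Gamma$ by at most $2^{18}$. So we may assume that $\mu_{i+1}\ge2^{35}L_i$ for all $i$.

Let $\ell_i$ be the largest power of 4 not exceeding $\mu_i/128$, and let $\bar\ell_i$ be the smallest power of 4 not below $L_i$. Then

$$128\le\bar\ell_i/\ell_i\le2^{11}\kappa_i,\qquad2^{24}\le\ell_{i+1}/\bar\ell_i\le\mu_{i+1}/L_i.$$

Take the ladder $\ell_1<\bar\ell_1<\dots<\ell_m<\bar\ell_m$, with cluster pairs $(\ell_i,\bar\ell_i)$ and gap pairs $(\bar\ell_i,\ell_{i+1})$. Its cost is at most $C^m\Gamma$. It is valid by Assumption 1.1 and (F1), since $(\bar\ell_i,128\ell_{i+1})\subseteq(L_i,\mu_{i+1})$.

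By Theorems 2.4 and 3.2 and Lemma 3.3, a valid ladder gives a $\lambda_1$-solver whose number of gradient evaluations is at most its cost. Each level stores $\mathcal O(1)$ vectors, since the gradient of an added quadratic is described by one scalar and one vector.

Now suppose $f$ is $\nu$-strongly convex with $\nu\ge128\lambda_1$, and let $v$ be a $\lambda_1$-step for $f$ from $z$. By (5), $\langle\nabla f(v),z-v\rangle\ge0$ and $\|\nabla f(v)\|\le2\lambda_1\|v-z\|$. Strong convexity then gives

$$\tfrac\nu2\|v-z\|^2\le f(z)-f(v),\qquad\nu\|v-z\|\le\|\nabla f(z)\|.$$

Consequently,

$$\|\nabla f(v)\|\le\tfrac12\|\nabla f(z)\|,\qquad f(v)-f^*\le\frac{\|\nabla f(v)\|^2}{2\nu}\le\frac{4\lambda_1^2}{\nu^2}\big(f(z)-f^*\big)\le\tfrac12\big(f(z)-f^*\big).\tag{18}$$

So $\lceil\log_2(1/\epsilon)\rceil$ iterations suffice. □

*Proof of Theorem 4.2.* Until an attempt is aborted, every call that returns delivers a correct step. For gradient descent and Algorithm 1 this is checked directly. For Algorithm 2 it follows from Theorem 3.2, which needs only convexity and correct inner steps.

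Therefore Theorem 2.4, Lemma 3.3 and (18) show that a true claim is never discarded. The valid ladder of Theorem 4.1 has its scales in $[\mu/512,4L]$, so it always remains available. Every attempt thus uses at most $C^m\Gamma$ gradients.

Each failed attempt discards a new claim, and there are $\mathcal O(\log^2(2L/\mu))$ possible claims. After $k$ successful attempts,

$$f(z)-f^*\le\frac{4^{-k}\|\nabla f(z^0)\|^2}{2\mu}\le4^{-k}\frac L\mu\big(f(z^0)-f^*\big).$$

So the output is an $\epsilon$-solution. Adding the numbers of failed and successful attempts gives the bound. □

*Proof of Theorem 4.3.* Let $\gamma$ be the value at 0 of the Green's function of $\mathbb C\setminus S$ with pole at infinity. We use two classical results. The first is the Bernstein–Walsh inequality [Ransford, 1995, Section 5.5]: every polynomial $p$ satisfies

$$|p(0)|\le e^{\gamma\deg p}\max_S|p|.\tag{19}$$

The second is the formula for a union of intervals [Widom, 1969, Section 14]. There are points $r_k\in(L_k,\mu_{k+1})$, $1\le k<m$, such that

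$$W(t)=\frac{\prod_{k<m}(t-r_k)}{\sqrt{\prod_{i\le m}|t-\mu_i|\,|t-L_i|}}\quad\text{satisfies}\quad\int_{L_j}^{\mu_{j+1}}W=0\ \ (j<m),\qquad\gamma=\int_0^{\mu_1}|W|.$$

*Step 1: $\gamma\le C^m/\Gamma$.* Write $|W|=\psi\prod_k\phi_k$, where

$$\psi(t)=\frac1{\sqrt{|t-\mu_1|\,|t-L_m|}},\qquad\phi_k(t)=\frac{|t-r_k|}{\sqrt{|t-L_k|\,|t-\mu_{k+1}|}}.$$

Fix $j<m$ and $t\in(L_j,\mu_{j+1})$. For $k\ne j$, put $q=2^{-|j-k|}$. The condition $\kappa_i\ge2$ has the following consequences.

- If $k<j$, then $\mu_{k+1}\le qt$, so $\phi_k(t)\in[1-q,(1-q)^{-1}]$.
- If $k>j$, then $t\le qL_k$, so $\phi_k(t)/\phi_k(0)\in[1-q,(1-q)^{-1}]$.
- We have $\psi(t)\sqrt{tL_m}\in[1,2]$.

Note that $\prod_{s\ge1}(1-2^{-s})>1/4$. So on this gap, the weight $|W(t)|/|t-r_j|$ is within absolute constant factors of a fixed multiple of

$$\omega(t)=\big(t\,(t-L_j)(\mu_{j+1}-t)\big)^{-1/2}.$$

The vanishing integral says that $r_j$ is the mean of $t$ under the weight $|W(t)|/|t-r_j|$. Over the gap,

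$$\int t\,\omega\le\pi\sqrt{\mu_{j+1}},\qquad\int\omega\ge\frac{\log(\mu_{j+1}/L_j)}{\sqrt{\mu_{j+1}}}.$$

Since also $r_j\le\mu_{j+1}$, we obtain $r_j\le C\mu_{j+1}/(1+\log(\mu_{j+1}/L_j))$.

For $t\in[0,\mu_1]$ we have $t\le2^{-k}L_k$, so $\prod_k\phi_k(t)\le4\prod_k\phi_k(0)$. Moreover, $\int_0^{\mu_1}\psi\le3\sqrt{\mu_1/L_m}$. Hence

$$\gamma\le12\sqrt{\frac{\mu_1}{L_m}}\prod_{k<m}\frac{r_k}{\sqrt{L_k\mu_{k+1}}}=\frac{12}{\prod_i\sqrt{\kappa_i}}\prod_{k<m}\frac{r_k}{\mu_{k+1}}\le\frac{C^m}\Gamma.$$

*Step 2: the instance.* Give the real polynomials of degree at most $T+1$ the norm $\max_S|p|$. The dual unit ball is the convex hull of the signed evaluations at points of $S$. By (19), there are therefore finitely many distinct nodes $t_j\in S$ and weights $\beta_j\ne0$ such that $p(0)=\sum_j\beta_jp(t_j)$ on this space and $\sum_j|\beta_j|\le e^{\gamma(T+1)}$.

Put $\nu_j=|\beta_j|/\sum_i|\beta_i|$. The Cauchy–Schwarz inequality gives

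$$\sum_j\nu_j\,p(t_j)^2\ge e^{-2\gamma(T+1)}\quad\text{whenever }p(0)=1,\ \deg p\le T+1.\tag{20}$$

Let $Z=\sum_j\nu_jt_j$. Let $D$ be an $n\times n$ diagonal matrix in which $t_j$ has multiplicity $n_j$, where $\sum_jn_j=n$ and $n_j/n\to\nu_jt_j/Z$ as $n\to\infty$. Denote its eigenprojectors by $\Pi_j$. For a fixed unit vector $b$ and a Haar-distributed orthogonal matrix $U$, set

$$f(z)=\tfrac12\langle z,UDU^\top z\rangle-\langle b,z\rangle.$$

*Step 3: what the method can reach.* Fix the random seed of the method and generate $U$ gradually. We maintain a subspace $V$ on which $U$ has been revealed. Given the past, $U$ restricted to $V^\perp$ is a uniformly random isometry onto $(UV)^\perp$. By invariance of Haar measure, two operations on a vector determined by the past preserve this property:

- *Forward on $q$:* reveal $Uq$ and add $q$ to $V$.
- *Backward on $z$:* reveal $U^\top z$ and add it to $V$.

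In a backward operation, the component of $U^\top z$ in $V^\perp$ has a known length and, if nonzero, a uniform direction. We generate this direction by projecting a fresh standard Gaussian vector $\xi$ onto $V^\perp$. Then $U^\top z\in V+\mathbb R\xi$.

Start with a backward operation on $b$, using $\xi_0$, so that $U^\top b=\xi_0/\|\xi_0\|$. For the $s$-th query $z_s$, go backward on $z_s$, using $\xi_s$, and then forward on $DU^\top z_s$. This determines $f(z_s)$ and $\nabla f(z_s)$. Finally, go backward on $\hat z$, using $\xi_{T+1}$. The vectors $\xi_s$ are independent standard Gaussians, and induction on the queries gives

$$U^\top\hat z\in\operatorname{span}\{D^k\xi_s:\ 0\le k\le T,\ 0\le s\le T+1\}.$$

*Step 4: the error.* It follows that

$$\|\xi_0\|\,\big(U^\top b-DU^\top\hat z\big)=p(D)\xi_0+\sum_{s=1}^{T+1}p_s(D)\xi_s$$

for some polynomials $p,p_1,\dots,p_{T+1}$, with $p(0)=1$ and $\deg p\le T+1$. Let $\delta_j$ be the distance from $\Pi_j\xi_0$ to the span of $\Pi_j\xi_1,\dots,\Pi_j\xi_{T+1}$. The $j$-th component of the vector above has norm at least $|p(t_j)|\delta_j$. Hence

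$$\frac{f(\hat z)-f^*}{f(0)-f^*}\ge\frac{\sum_jt_j^{-1}p(t_j)^2\delta_j^2}{\sum_jt_j^{-1}\|\Pi_j\xi_0\|^2}.$$

The variables $\delta_j^2$ and $\|\Pi_j\xi_0\|^2$ are chi-squared with $n_j-T-1$ and $n_j$ degrees of freedom. For large $n$, with probability at least $0.9$, all $j$ satisfy

$$\delta_j^2\ge\frac{n\nu_jt_j}{2Z},\qquad\|\Pi_j\xi_0\|^2\le\frac{2n\nu_jt_j}Z.$$

On this event, (20) bounds the ratio below by $\frac14e^{-2\gamma(T+1)}$. Averaging over the seed and $U$ gives a fixed $U$ for which this bound holds with probability at least $0.9$ over the seed. Step 1 completes the proof. □

*Proof of Corollary 5.1.* If $L_y<\mu_x$, the upper bound follows from Lemma 1.3(b) and Theorem 4.1 with $m=2$. Otherwise the union of the two intervals is a single interval, and we use $m=1$.

Conversely, every quadratic with spectrum in this union satisfies (1): assign each eigenspace to a block whose interval contains its eigenvalue. So Theorem 4.3 gives the lower bound in both cases. □

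*Proof of Corollary 5.2.* For any $z$, the function $\tilde f=f+L_1\|\cdot-z\|^2$ has its Hessian spectrum in

$$[L_1,3L_1]\cup\bigcup_{i\ge2}[\mu_i+2L_1,\,L_i+2L_1].$$

The shift decreases ratios of positive endpoints, so the value of $\Gamma$ for this set is at most $\sqrt3\,\Gamma'$. Apply one iteration of the method of Theorem 4.1 to $\tilde f$, starting from $z$. It costs at most $C^m\Gamma'$ gradients. Its output $v$ satisfies $\tilde f(v)\le\tilde f(z)$ and $\|\nabla\tilde f(v)\|\le\frac{L_1}{64}\|v-z\|$. Equivalently,

$$f(v)\le f(z)-L_1\|v-z\|^2,\qquad\|\nabla f(v)+2L_1(v-z)\|\le\tfrac{L_1}{64}\|v-z\|.$$

(a) By the second inequality, these points can serve as the steps in Lemma 3.1 with $\Lambda=2L_1$. After $N$ steps, the error is at most $4L_1R^2/N^2$.

(b) The two inequalities give $f(v)\le f(z)-\|\nabla f(v)\|^2/(9L_1)$. Repeating the step therefore reaches a gradient of norm at most $\epsilon$ within $1+9L_1\Delta/\epsilon^2$ steps. □
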